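# Deblurring Barycenters of Regularized Optimal Transport: Resistance Metrics and the Hyperbolic Secant

Claude

*Autonomous unpublished manuscript*

**Abstract** Barycenters based on entropy-regularized optimal transport are blurred. Amari, Karakida, Oizumi and Cuturi (2019) introduced a divergence whose barycenter is obtained by inverting the blur, provided that the inversion gives a probability distribution. We ask for which ground costs it always does. On a finite space, a symmetric cost has this property at every regularization strength if and only if it is the effective resistance of an electrical network. In the plane and in higher dimensions, no continuous symmetric shift-invariant cost has it at any strength. On the line there are exactly two families, one coming from Lévy processes and the other containing the strictly convex cost $\log\cosh(x-y)$. The continuous results follow from a classification of the even probability densities whose location mixtures are closed under geometric means.

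**Keywords** Optimal transportation · Barycenter · Deconvolution · Inverse M-matrix · Resistance metric · Lévy–Khintchine formula

## 1 Introduction

An entropy term makes the transportation problem smooth and fast to solve (Cuturi, 2013). The resulting minimal cost, the $C$-function, is widely used to average patterns (Cuturi and Doucet, 2014; Benamou et al., 2015). The price is blur. Even for identical copies of a pattern $p$, the $C$-barycenter is $\tilde K_\lambda p$, where $\tilde K_\lambda$ is a diffusion operator determined by the ground cost and the regularization strength $\lambda$. Amari et al. (2019) compensated for this by building $\tilde K_\lambda$ into a divergence $D_\lambda$. Their right $D$-barycenter is related to the $C$-barycenter by

$$q_C^*=\tilde K_\lambda q_D^* \tag{1}$$

whenever some probability distribution solves this equation. In that case a single linear inversion removes the blur.

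They pointed out that (1) may have no such solution. Janati et al. (2020) regarded the inversion as feasible only for small $\lambda$. They and Chizat (2023) reduced the blur by modifying the objective in other ways. It does not seem to have been asked which ground costs make (1) solvable for *every* family of patterns.

We answer this question for symmetric costs on finite spaces, and for symmetric shift-invariant costs on $\mathbb R^d$. On a finite space there is a critical strength, which is infinite precisely for resistance metrics and is zero for the usual costs between pixels. On $\mathbb R^d$ we obtain a Lévy–Khintchine formula for the admissible kernels. It has an exceptional branch on the line, which no discretization detects.

Some sufficient conditions are classical in other language. Potentials of a Markov process are closed under geometric means by Hölder's inequality, and Berg (1979) proved the same for Stieltjes functions. Our main result, Theorem 3, extends Berg's example to an infinite-dimensional family and proves that there are no further symmetric examples. In the finite case we use the Hadamard power theorem of Chen (2007) and a limit observed by Chebotarev (2011).

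## 2 $C$-Barycenter: Geometric Mean of Blurred Measures

We consider two settings.

- The space is $X=\{1,\dots,n\}$, $n\ge2$, with counting measure. The cost $M$ is symmetric, with $M_{ii}=0$ and $M_{ij}>0$ for $i\ne j$.
- The space is $X=\mathbb R^d$ with Lebesgue measure. The cost is $M(x,y)=m(y-x)$, where $m$ is continuous and even, $m(0)=0$, $m>0$ elsewhere, and $e^{-m/\lambda}$ is integrable.

For a finite positive measure $u$, put

$$k(x,y)=\frac{e^{-M(x,y)/\lambda}}{\int e^{-M(x,z)/\lambda}dz},\qquad \tilde K_\lambda u(y)=\int k(x,y)\,u(dx). \tag{2}$$

Let $\mathcal C$ be the cone of all densities $\tilde K_\lambda u$. We write $u\otimes k$ for the measure $u(dx)k(x,y)dy$. We put $KL[P:\mu]=\int\log(dP/d\mu)\,dP$, also when $\mu$ is not normalized. With $U(p,r)$ the set of transportation plans from $p$ to $r$, define

$$J(p,r)=\inf_{P\in U(p,r)}KL[P:p\otimes k]. \tag{3}$$

On a finite space, $C_\lambda(p,r)$ is the minimum of $\langle M,P\rangle-\lambda H(P)$ over $U(p,r)$, where $H$ is the entropy. Expanding (3) gives

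$$\lambda J(p,r)=C_\lambda(p,r)-C_\lambda(p,\tilde K_\lambda p),\qquad D_\lambda[p:q]=\lambda(1+\lambda)J(p,\tilde K_\lambda q). \tag{4}$$

We use $J$ in both settings, since it remains meaningful when $p$ has no density.

A *pattern* is a compactly supported probability measure. Take patterns $p_1,\dots,p_N$, $N\ge 2$, and positive weights $w_\alpha$ summing to one. The $C$-barycenter minimizes $\sum w_\alpha J(p_\alpha,r)$ over all probability measures $r$. A right $D$-barycenter minimizes $\sum w_\alpha D_\lambda[p_\alpha:q]$ over all probability measures $q$.

**Definition 1** The cost is *deblurrable at $\lambda$* if the $C$-barycenter of every weighted family of patterns belongs to $\mathcal C$, that is, if (1) is always solvable.

The product form of the barycenter is well known (Benamou et al., 2015; Chizat, 2023). We need it on a noncompact space and together with its converse.

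**Lemma 1** For given weights, the $C$-barycenter exists and is unique. The $C$-barycenters of all families are exactly the probability densities

$$r=\prod_\alpha(\tilde K_\lambda u_\alpha)^{w_\alpha}, \tag{5}$$

where the $u_\alpha$ are compactly supported finite positive measures.

*Proof* Given (5), put $f_\alpha=\tilde K_\lambda u_\alpha$ and

$$h_\alpha(x)=\int k(x,y)\frac{r(y)}{f_\alpha(y)}dy,\qquad p_\alpha=h_\alpha u_\alpha . \tag{6}$$

Each $p_\alpha$ is a pattern. The inequalities of Jensen and Hölder give

$$\int h_\alpha^{1/(1-w_\alpha)}du_\alpha\le\int\prod_{\gamma\ne\alpha}f_\gamma^{w_\gamma/(1-w_\alpha)}dy<\infty,$$

so $KL[p_\alpha:u_\alpha]$ is finite. For $P\in U(p_\alpha,r')$, the chain rule and marginalization give

$$KL[P:p_\alpha\otimes k]+KL[p_\alpha:u_\alpha]=KL[P:u_\alpha\otimes k]\ge KL[r':f_\alpha].$$

Equality holds for $r'=r$ and $P=(r/f_\alpha)\,u_\alpha\otimes k$. Since $\sum w_\alpha KL[r':f_\alpha]=KL[r':r]$, the density $r$ is the unique $C$-barycenter of the $p_\alpha$.

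Conversely, given the patterns, minimize

$$\log\int\prod_\alpha(\tilde K_\lambda u_\alpha)^{w_\alpha}dy+\sum_\alpha w_\alpha KL[p_\alpha:u_\alpha]$$

over probability measures $u_\alpha$ on the supports of the $p_\alpha$. The first term is weakly continuous by Scheffé's lemma. The second is lower semicontinuous and is finite at $u_\alpha=p_\alpha$. Hence a minimizer exists.

The expression is unchanged by rescaling any $u_\alpha$, so we may rescale to make (5) a probability density. Differentiation along $(1+tg)u_\alpha$, for bounded $g$, gives $\int gh_\alpha\,du_\alpha=\int g\,dp_\alpha$. This is (6). ∎

Deblurrability is therefore a question about the closure of $\mathcal C$ under geometric means, or equivalently about the convexity of the set of dual potentials $-\lambda\log\tilde K_\lambda u$. Without regularization, Figalli et al. (2011) related convexity of the set of potentials to nonnegative cross-curvature, a condition satisfied by the quadratic cost. The answer for $\lambda>0$ is quite different.

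## 3 Deblurring on a Finite Space

Put $K=K_\lambda=[e^{-M_{ij}/\lambda}]$, so that $\mathcal C=K\mathbb R^n_+$. Products and powers of vectors are taken entrywise.

A nonnegative matrix $G$ is an *inverse M-matrix* if it is invertible and the off-diagonal entries of $G^{-1}$ are nonpositive. The principal minors of such a matrix are positive. Moreover, each principal submatrix of $G^{-1}$ has the form $tI-B$, where $B\ge0$ has spectral radius less than $t$ (Berman and Plemmons, 1994, Chapter 6).

**Theorem 1** The following are equivalent.

(i) $M$ is deblurrable at $\lambda$.

(ii) Equation (1) is solvable for every pair of patterns with equal weights.

(iii) $K_\lambda$ is an inverse M-matrix.

*Proof* Assume (iii) and put $A=K^{-1}$. A nonnegative vector $f$ lies in $\mathcal C$ exactly when $\sum_{j\ne i}|A_{ij}|f_j\le A_{ii}f_i$ for all $i$. By Hölder's inequality, these conditions pass to weighted geometric means. This gives (i), and (i) implies (ii).

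Assume (ii). By Lemma 1, $\sqrt{fg}\in\mathcal C$ for all $f,g\in\mathcal C$. Let $V$ be the range of $K$ and let $f=K\mathbf 1$. For $g,h\in V$ and small $\epsilon,\delta$, we have $\sqrt{(f+\epsilon g)(f+\delta h)}\in V$. The mixed derivative at zero shows that $gh/f\in V$. Thus $V/f$ is a subalgebra of $\mathbb R^n$ containing $\mathbf 1$. It separates points, because $K_{ii}K_{jj}>K_{ij}K_{ji}$ for $i\neq j$. Hence $V=\mathbb R^n$, and $A=K^{-1}$ exists.

Now fix $i$ and take $f=K(\mathbf 1-e_i)>0$. If $(Ag)_i=0$, then $f\pm\epsilon g\in\mathcal C$ for small $\epsilon$. Their geometric mean is $f-\epsilon^2g^2/(2f)+O(\epsilon^4)$, and $(Af)_i=0$. Therefore

$$\sum_j\frac{A_{ij}}{f_j}g_j^2\le0\qquad\text{whenever }(Ag)_i=0. \tag{7}$$

A diagonal quadratic form that is nonpositive on a hyperplane has at most one positive coefficient. Since $(AK)_{ii}=1$, row $i$ of $A$ has exactly one positive entry, say in column $\pi(i)$.

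By symmetry, $\pi$ is an involution, and $G_{ij}=K_{\pi(i)j}$ is an inverse M-matrix. If $\pi(i)=j\ne i$, the principal minor of $G$ on $\{i,j\}$ equals $K_{ij}^2-1<0$, which is impossible. So $\pi$ is the identity, proving (iii). ∎

Suppose that (iii) holds, and let $A^{(o)}$ be $A$ with row and column $o$ deleted. The Schur complement formula gives

$$K_{ij}-K_{io}K_{oj}=\big[(A^{(o)})^{-1}\big]_{ij}\ge0,\qquad i,j\ne o. \tag{8}$$

By the Neumann series, equality holds exactly when $o$ separates $i$ from $j$ in the graph of $A$. This is the known path product property (see Johnson and Smith, 2007). Here it says that a deblurrable cost is a metric whose degenerate triangles come from cut vertices.

**Corollary 1** On a pixel grid containing a $3\times2$ block, the squared Euclidean, Euclidean and Manhattan costs are not deblurrable at any $\lambda>0$.

*Proof* The first cost violates the triangle inequality. For a deblurrable cost with $M_{ij}=M_{io}+M_{oj}$, any fourth point $l$ is separated by $o$ from $i$ or from $j$. Hence $M_{li}=M_{lo}+M_{oi}$ or $M_{lj}=M_{lo}+M_{oj}$. This fails for the Euclidean cost with $i,o,j,l=(0,0),(1,0),(2,0),(1,1)$. It fails for the Manhattan cost with $(0,0),(1,0),(1,1),(0,1)$. ∎

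Theorem 1 also shows how to design a deblurrable cost. Let $L$ be the graph Laplacian of a periodic pixel grid, and put $G=(I+\epsilon L)^{-1}$ and $M_{ij}=-\lambda\log(G_{ij}/G_{ii})$. Then $\tilde K_\lambda=G$, and

$$q_D^*=(I+\epsilon L)\,q_C^* \tag{9}$$

for every family and every $\epsilon>0$. This five-point sharpening filter never produces a negative pixel when applied to the $C$-barycenter.

## 4 Dependence on $\lambda$

Consider a connected network on $X$ with positive conductances on its edges and Laplacian $L$. Its *resistance metric* is

$$R_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}, \tag{10}$$

where $L^+$ is the pseudoinverse (Klein and Randić, 1993). Equivalently, $R_{io}=[(L^{(o)})^{-1}]_{ii}$ for $i\ne o$. Path metrics of weighted trees are examples.

**Theorem 2 (Resistance Theorem)** There is $\lambda_*\in[0,\infty]$ such that $M$ is deblurrable at $\lambda$ if and only if $\lambda\le\lambda_*$. Moreover, $\lambda_*=\infty$ if and only if $M$ is a resistance metric.

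*Proof* We use the following theorem of Chen (2007), also proved by Dellacherie et al. (2009): raising all entries of an inverse M-matrix to a real power $t\ge1$ gives an inverse M-matrix. By Theorem 1, deblurrability at $\lambda$ therefore implies deblurrability at every smaller strength.

Next, deblurrability passes to limits. Suppose that $K^l\to K$, where all these matrices are symmetric with unit diagonal and off-diagonal entries in $(0,1)$, and each $K^l$ is an inverse M-matrix. For $u,v\ge0$, write $\sqrt{(K^lu)(K^lv)}=K^lz^l$ with $z^l\ge0$. Since $z^l\le K^lz^l$, a subsequence of $z^l$ converges. Thus $K$ satisfies Theorem 1(ii). This proves the first assertion.

Let $M=R$ be a resistance metric, and let $G=(L+\epsilon I)^{-1}$. As $\epsilon\to0$, we have $n\epsilon G=\mathbf 1\mathbf 1^T+n\epsilon L^++O(\epsilon^2)$. Hence, as in Chebotarev (2011),

$$\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}}=1-\frac{n\epsilon}2R_{ij}+O(\epsilon^2). \tag{11}$$

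The left side is an inverse M-matrix. For fixed $\lambda$ and small $\epsilon$, so is its entrywise power with exponent $2/(n\epsilon\lambda)$. These powers converge to $K_\lambda$, so $\lambda_*=\infty$.

Conversely, let $\lambda_*=\infty$ and $A=K_\lambda^{-1}$. From $AK=I$ we have, for $j\ne i$,

$$A_{ii}=1+\sum_{l\ne i}|A_{il}|K_{li},\qquad A_{ii}K_{ij}=\sum_{l\ne i}|A_{il}|K_{lj}.$$

Eliminating $A_{ii}$ and using (8) gives

$$K_{ij}=\sum_{l\ne i}|A_{il}|(K_{lj}-K_{li}K_{ij})\ge|A_{ij}|(1-K_{ij}^2).$$

Thus $|A_{ij}|\le\lambda/(2M_{ij})$, and $A/\lambda$ stays bounded as $\lambda\to\infty$.

Let $L$ be a subsequential limit of $2A/\lambda$. It is symmetric with nonpositive off-diagonal entries. Since $AK=I$ and $K\to\mathbf 1\mathbf 1^T$, we have $L\mathbf 1=0$, so $L$ is a Laplacian. Multiply (8) by $\lambda/2$ and pass to the limit. We find that every $L^{(o)}$ is invertible, with

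$$\big[(L^{(o)})^{-1}\big]_{ij}=\tfrac12(M_{io}+M_{oj}-M_{ij}). \tag{12}$$

The network is therefore connected, and $i=j$ gives $R_{io}=M_{io}$. ∎

## 5 Deblurring of Continuous Patterns

For a shift-invariant cost, $\tilde K_\lambda$ is convolution with the even density $k\propto e^{-m/\lambda}$. The next theorem holds for any even probability density, with no assumption on smoothness or tails. We write $\hat k(\xi)=\int e^{-\mathrm i\xi\cdot x}k(x)dx$, and $\mathcal C$ for the cone of densities $k*u$ with $u$ a finite positive measure.

**Theorem 3 (Classification Theorem)** For an even probability density $k$ on $\mathbb R^d$, the following are equivalent.

(i) $\mathcal C$ is closed under weighted geometric means.

(ii) $\sqrt{(k*u_1)(k*u_2)}\in\mathcal C$ for all bounded, compactly supported functions $u_1,u_2\ge0$.

(iii) $\hat k>0$, and $\psi=1/\hat k$ has one of the following two forms.

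*Lévy form:* for a positive semidefinite matrix $Q$ and a symmetric positive measure $\nu$ with $\int\min(1,|y|^2)\,\nu(dy)<\infty$,

$$\psi(\xi)=1+\xi^TQ\xi+\int(1-\cos\xi\cdot y)\,\nu(dy). \tag{13}$$

*Hyperbolic form:* $d=1$ and, for some $a>0$ and a finite symmetric positive measure $\nu$,

$$\psi(\xi)=\beta\cosh(a\xi)-\hat\nu(\xi),\qquad\beta=1+\nu(\mathbb R). \tag{14}$$

Clearly (i) implies (ii). Appendix I proves that (iii) implies (i), and Appendix II that (ii) implies (iii). By Lemma 1, a shift-invariant cost is deblurrable at $\lambda$ exactly when its kernel satisfies (iii).

Every choice of $a$ and $\nu$ in (14) occurs. Indeed, let

$$\sigma(x)=\frac1{2a}\operatorname{sech}\frac{\pi x}{2a},\qquad\hat\sigma(\xi)=\frac1{\cosh a\xi}. \tag{15}$$

Then $k=\sum_{j\ge0}\beta^{-j-1}\sigma^{*(j+1)}*\nu^{*j}$ is a positive continuous density with $\hat k=1/\psi$. For $\nu=0$, the substitution $t=e^{\pi x/a}$ turns $\sigma(x-x')$ into a multiple of $\sqrt{tt'}/(t+t')$. Property (i) is then Berg's theorem on Stieltjes functions.

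**Theorem 4** When $d\ge2$, no shift-invariant cost in the sense of Section 2 is deblurrable at any $\lambda$.

*Proof* Only (13) is possible, and it gives $\hat k(\xi)\ge c/(1+|\xi|^2)$ with $c>0$. This is not integrable for $d\ge2$. But a bounded integrable function with a nonnegative Fourier transform has an integrable Fourier transform. ∎

In the plane, the continuous counterpart of the filter (9) has the Lévy form, but its kernel is infinite at the origin. By Theorem 4 such a singularity cannot be avoided.

## 6 Costs on the Line

**Corollary 2** Let $d=1$.

(a) If $m(x)/|x|\to\infty$ as $|x|\to\infty$, the cost is not deblurrable at any $\lambda$.

(b) The cost $|x-y|^p$ is deblurrable at every $\lambda$ when $0<p\le1$, and at no $\lambda$ when $p>1$.

(c) If $m$ is differentiable at $0$, the cost is deblurrable for at most one $\lambda$. If there is such a $\lambda$, then $m$ is real analytic.

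(d) The cost $\log\cosh(x-y)$ is deblurrable if and only if $\lambda=1$.

*Proof* (a) In the hyperbolic case $k\ge\sigma/\beta$, so $m$ grows at most linearly. In the Lévy case, let $\mu$ be the symmetric probability measure with $\hat\mu=e^{1-\psi}$. Then $k\ge e^{-1}\mu*k$ by (17) below. If $m$ is superlinear, we may integrate this inequality against $e^{\theta x}$, obtaining $\int\cosh(\theta x)\,\mu(dx)\le e$ for all $\theta$. Hence $\mu=\delta_0$ and $\hat k\equiv1$, which is impossible.

(b) For $p>1$, use (a). For $p\le1$, complete monotonicity gives $k(x)=\int e^{-t|x|}\rho(dt)$ with $\rho\ge0$. Thus $\hat k(\xi)=\int2t(t^2+\xi^2)^{-1}\rho(dt)$ is a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al., 2012, Theorem 7.3). By subordination of Brownian motion, $\psi$ has the form (13).

(c) In the Lévy case $\hat k\ge c/(1+\xi^2)$. Fourier inversion then gives $k(0)-k(x)\ge\frac c2(1-e^{-|x|})$, which contradicts differentiability of the even function $k$ at $0$.

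So (14) holds. By Appendix I, $k$ is holomorphic with positive real part on $|\operatorname{Im}z|<a$, and hence $m$ is holomorphic there. Since $\hat k-\hat\sigma/\beta=O(e^{-2a|\xi|})$, the function $k-\sigma/\beta$ is holomorphic on $|\operatorname{Im}z|<2a$. Thus $k$ has a simple pole at $\mathrm ia$, and

$$m(\mathrm it)=\lambda\log(a-t)+O(1)\qquad(t\uparrow a).$$

Both $a$ and $\lambda$ are therefore determined by $m$.

(d) At $\lambda=1$ the kernel is (15) with $a=\pi/2$. Now apply (c). ∎

For the cost in (d), the deblurring is an analytic continuation. We have $\hat q_D^*=\cosh(\pi\xi/2)\,\hat q_C^*$, so in the sense of weak convergence

$$q_D^*=\lim_{b\uparrow\pi/2}\operatorname{Re}q_C^*(\,\cdot+\mathrm ib). \tag{16}$$

This cost is strictly convex, and so it violates the triangle inequality on any three distinct points. By (8), none of its restrictions to three or more points is deblurrable, although the cost on the whole line is. The monotonicity in $\lambda$ of Theorem 2 fails for it as well.

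## Conclusions

We determined the costs for which the right $D$-barycenter is always an exact deconvolution of the $C$-barycenter. On a finite space the kernel must be an inverse M-matrix, and this holds for all $\lambda$ exactly for resistance metrics. Among continuous shift-invariant costs, the property occurs only on the line, in the Lévy and hyperbolic forms. The quadratic cost, which gives the shape-location separation of Amari et al. (2019), is not deblurrable on a pixel grid or on any $\mathbb R^d$.

These statements concern all families at once. Particular families, such as shifts of one pattern under the quadratic cost, can still be deblurred. We have not treated asymmetric costs, continuous costs without shift invariance, or the numerical conditioning of the inversion.

## Appendix I: Proof of sufficiency in Theorem 3

Let $f_\alpha=k*u_\alpha$ with $u_\alpha\ne0$, and let $F=\prod f_\alpha^{w_\alpha}$, which is integrable. By Bochner's theorem, it suffices to show that the continuous function $\psi\hat F$ is positive definite.

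*Lévy form.* Let $\mu_t$ be the probability measure with $\hat\mu_t=e^{-t(\psi-1)}$. Comparing Fourier transforms gives

$$f_\alpha-e^{-t}\mu_t*f_\alpha=\int_0^te^{-\tau}\mu_\tau*u_\alpha\,d\tau\ge0. \tag{17}$$

By Hölder's inequality, $F-e^{-t}\mu_t*F\ge0$. Hence $t^{-1}(1-e^{-t\psi})\hat F$ is positive definite, and so is its limit $\psi\hat F$ as $t\to0$.

*Hyperbolic form.* Equation (14) gives

$$\beta f_\alpha=\sigma*(u_\alpha+\nu*f_\alpha). \tag{18}$$

On the strip $|\operatorname{Im}z|<a$, the function $\sigma$ is holomorphic with positive real part. Also $|\sigma(x+\mathrm it)|\le C_b\,\sigma(x)$ for $|t|\le b<a$. By (18), each $f_\alpha$ has the same properties and tends to zero at infinity.

Using principal powers, $F$ extends holomorphically to the strip, with $|F(x+\mathrm it)|\le C_bF(x)$. Shifting the contour shows that $\operatorname{Re}F(\cdot+\mathrm ib)$ has Fourier transform $\cosh(b\xi)\hat F(\xi)$.

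Put $\sigma_b=\operatorname{Re}\sigma(\cdot+\mathrm ib)>0$. We use, in turn, the concavity of $\log\cos$ on $(-\pi/2,\pi/2)$, equation (18) and Hölder's inequality:

$$\beta\operatorname{Re}F(\cdot+\mathrm ib)\ge\prod_\alpha\big(\beta\operatorname{Re}f_\alpha(\cdot+\mathrm ib)\big)^{w_\alpha}\ge\prod_\alpha(\sigma_b*\nu*f_\alpha)^{w_\alpha}\ge\sigma_b*\nu*F.$$

The difference between the first and last terms has Fourier transform

$$\frac{\cosh b\xi}{\cosh a\xi}\,\psi(\xi)\hat F(\xi),$$

which is therefore positive definite. Letting $b\uparrow a$ completes the proof. ∎

## Appendix II: Proof of necessity in Theorem 3

Assume (ii) and put $s=\hat k$. This function is real, even and continuous. It tends to zero at infinity, and $|s(\xi)|<1$ for $\xi\ne0$. Write $e_\xi(x)=e^{\mathrm i\xi\cdot x}$. A trigonometric polynomial is a finite linear combination of these functions, with arbitrary real frequencies.

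The aim is an analogue of (7). Since deconvolution need not be a distribution of finite order, we first construct an algebra on which it is continuous.

**Step 1: Almost periodic inputs.** Let $u_1,u_2\ge0$ be trigonometric polynomials, and put $f_j=k*u_j$ and $F=\sqrt{f_1f_2}$. The function $F$ is almost periodic. With $B=[-R,R]^d$, its Fourier–Bohr coefficients are

$$F^\#(\xi)=\lim_{R\to\infty}|B|^{-1}\int_BF\,e_{-\xi}\,dx.$$

Put $f_j^R=k*(u_j1_B)$. Then

$$\|f_j^R-f_j1_B\|_1\le\|u_j\|_\infty\int k(y)\,|B\triangle(B+y)|\,dy=o(|B|).$$

The inequality $\|\sqrt g-\sqrt h\|_2^2\le\|g-h\|_1$ and the Cauchy–Schwarz inequality give $\|\sqrt{f_1^Rf_2^R}-F1_B\|_1=o(|B|)$. By (ii), $\sqrt{f_1^Rf_2^R}=k*u^R$ for a finite positive measure $u^R$. Hence $F^\#=\lim s\,\hat u^R/|B|$ pointwise. Consequently,

$$|F^\#(\xi)|\le|s(\xi)|\,F^\#(0), \tag{19}$$

and $F^\#/s$ is positive definite if $s$ has no zeros.

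**Step 2: A Banach algebra.** Take $u_1=1+\cos\xi\cdot x$ and $u_2=1+\cos\eta\cdot x$, with $\xi,\eta$ independent over $\mathbb Q$. Then $F^\#(0)\le1$ and $F^\#(\xi+\eta)=\gamma(s(\xi))\gamma(s(\eta))$, where

$$\gamma(t)=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+t\cos\theta}\,\cos\theta\,d\theta=\frac1{2\pi}\int_0^{2\pi}\frac{t\cos^2\theta\,d\theta}{\sqrt{1+t\cos\theta}+\sqrt{1-t\cos\theta}}.$$

The denominator is at most $2$, so $|\gamma(t)|\ge|t|/4$. By (19) and continuity, $|s(\xi+\eta)|\ge|s(\xi)s(\eta)|/16$ for all $\xi,\eta$. Since $s$ is positive near $0$, it has no zeros and is positive everywhere. Thus $\psi=1/s\ge1$ satisfies

$$\psi(\xi+\eta)\le16\,\psi(\xi)\psi(\eta). \tag{20}$$

It follows that the functions $G=\sum c_\xi e_\xi$ with $\|G\|=16\sum|c_\xi|\psi(\xi)<\infty$ form a commutative unital Banach algebra $\mathcal A$. On it define

$$AG=\sum c_\xi\psi(\xi)e_\xi,\qquad\ell(G)=(AG)(0). \tag{21}$$

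Then $G=k*AG$. The functional $\ell$ is continuous, and it is real on real functions.

If a function $F$ from Step 1 belongs to $\mathcal A$, then

$$\ell(F)\ge0. \tag{22}$$

Indeed, $\psi F^\#$ is then a summable positive definite function on the discrete group $\mathbb R^d$, so its sum is nonnegative.

**Step 3: An invertible point on the boundary of the cone.** Consider the compact set

$$\Omega=\{\eta\in\mathbb R^d:\ e^{\eta\cdot\xi}\le16\psi(\xi)\text{ for all }\xi\}.$$

For a character $\chi$ of $\mathcal A$, the function $\xi\mapsto\log|\chi(e_\xi)|$ is additive and bounded above by $\log16\psi$. It therefore equals $\eta\cdot\xi$ for some $\eta\in\Omega$.

We claim that

$$\cosh(\eta\cdot\xi)\le\psi(\xi)\qquad(\eta\in\Omega,\ \xi\in\mathbb R^d). \tag{23}$$

We may assume that $\eta\cdot\xi\ne0$. Apply (19) with $u_1=1-\cos\xi\cdot x$ and $u_2=1$. The $j$th Fourier coefficient of $\phi(\theta)=\sqrt{1-s(\xi)\cos\theta}$ is at most $s(j\xi)\le16e^{-|j\eta\cdot\xi|}$ in modulus. So $\phi$ is holomorphic on $|\operatorname{Im}\theta|<|\eta\cdot\xi|$. But $1-s(\xi)\cos\theta$ has a simple zero at $\theta=\mathrm i\operatorname{arcosh}\psi(\xi)$, and the square of a holomorphic function has no simple zeros. This proves (23).

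If $\psi(\xi)\equiv\cosh(\eta\cdot\xi)$ for some $\eta$, then $\psi\to\infty$ forces $d=1$ and $\eta\ne0$. This is (14) with $\nu=0$, and we are done.

Otherwise, each $\eta\in\Omega$ makes (23) strict for some $\xi$. By compactness there are $\xi_1,\dots,\xi_l$ such that

$$\max_{\eta\in\Omega}\frac1l\sum_js(\xi_j)\cosh(\eta\cdot\xi_j)<1.$$

Put $f=1-l^{-1}\sum_js(\xi_j)\cos\xi_j\cdot x$. By the description of the characters, $1-f$ has spectral radius less than one. The binomial series gives $f^{1/2},f^{-1/2}\in\mathcal A$. In addition,

$$Af=1-\frac1l\sum_j\cos\xi_j\cdot x\ge0,\qquad\ell(f)=0. \tag{24}$$

**Step 4: The second variation.** Let $\mathcal V$ consist of the real trigonometric polynomials $g$ such that $|Ag|\le\tau$ for some trigonometric polynomial $\tau$ with $\tau(0)=0$. This is a vector space.

Take $g\in\mathcal V$ and put $f_\delta=f+\delta\,k*\tau$. For small $\delta>0$, this function is invertible in $\mathcal A$, and $\ell(f_\delta)=0$. For $0<\epsilon\le\delta$ we have $A(f_\delta\pm\epsilon g)\ge0$. For sufficiently small $\epsilon$, the geometric mean of $f_\delta\pm\epsilon g$ has the expansion

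$$f_\delta\big(1-\epsilon^2g^2f_\delta^{-2}\big)^{1/2}=f_\delta-\frac{\epsilon^2g^2}{2f_\delta}+O(\epsilon^4)$$

in $\mathcal A$. By (22), $\ell(g^2/f_\delta)\le0$. Letting $\delta\to0$ gives

$$\ell(g^2/f)\le0. \tag{25}$$

The space $A\mathcal V$ contains $1-\cos\xi\cdot x$. It also contains $\sin\xi\cdot x-j^{-1}\sin(j\xi\cdot x)$ for each integer $j\ge1$, because this function is bounded in modulus by a multiple of $1-\cos\xi\cdot x$. As $j\to\infty$, these functions converge to $\sin\xi\cdot x$ in the $\ell^1$ norm of the coefficients. Hence $\mathcal V$ is dense among the real elements of $\ker\ell$, and (25) holds for all such elements.

Now consider the Hermitian form $\langle G,H\rangle=\ell(G\bar H)$, for which $\langle e_\xi,e_\eta\rangle=\psi(\xi-\eta)$. Applying (25) to the real and imaginary parts of $Gf^{1/2}$ shows that the form is nonpositive on the hyperplane $\ell(Gf^{1/2})=0$. It is therefore not positive definite on any two-dimensional subspace. Since $\langle e_\zeta,e_\zeta\rangle=1$, we conclude that for every $\zeta$,

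$$\langle G,G\rangle\le0\qquad\text{whenever }\langle G,e_\zeta\rangle=0. \tag{26}$$

**Step 5: The two forms.** Property (26) says that $\psi$ is of hyperbolic type in the sense of Monod and Py (2019). The description of such functions on the line goes back to Krein's work on screw lines in Lobachevsky space (see Sasvári, 1994). We give a direct argument for the case needed here.

Choose $\zeta_j\to\infty$ and take limits along a fixed free ultrafilter. By (20), the limit

$$b(\xi)=\lim_j\frac{\psi(\xi-\zeta_j)}{\psi(\zeta_j)}$$

lies between $1/(16\psi(\xi))$ and $16\psi(\xi)$. For fixed $\eta$, put

$$Z_j=\frac{e_{\zeta_j}}{\psi(\zeta_j)}-\frac{e_{\zeta_j-\eta}}{\psi(\zeta_j-\eta)}.$$

Then $\langle Z_j,1\rangle=0$, and $\langle Z_j,Z_j\rangle\to0$ because $\psi\to\infty$. By (26), the Cauchy–Schwarz inequality holds on the orthogonal complement of $1$. It gives

$$\langle Z_j,e_\xi\rangle=\langle Z_j,e_\xi-\psi(\xi)\rangle\to0,$$

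that is, $b(\xi)=b(\xi+\eta)/b(\eta)$. Being multiplicative, positive and locally bounded, $b$ has the form $b(\xi)=e^{a\cdot\xi}$ with $a\in\mathbb R^d$.

Let $G=\sum c_\xi e_\xi$ be a trigonometric polynomial, and put $t_j=\langle G,e_{\zeta_j}\rangle/\psi(\zeta_j)$. Then $G-t_j$ is orthogonal to $e_{\zeta_j}$, and $t_j\to\sum c_\xi e^{a\cdot\xi}$. Thus (26) yields

$$\ell(|G|^2)\le0\qquad\text{whenever }\sum c_\xi e^{a\cdot\xi}=0. \tag{27}$$

If $a=0$, then $\psi-1$ is a real, continuous, conditionally negative definite function vanishing at $0$. The Lévy–Khintchine formula gives (13).

If $a\ne0$, take $h$ with $a\cdot h\ne0$ and put

$$\omega_h(x)=\cosh(a\cdot h)-\cos(h\cdot x),\qquad T_h\varphi(\xi)=\frac{\varphi(\xi+h)+\varphi(\xi-h)}2-\cosh(a\cdot h)\varphi(\xi).$$

For every trigonometric polynomial $G$, (27) applies to $(e_h-e^{a\cdot h})G$. Since $|e_h-e^{a\cdot h}|^2=2e^{a\cdot h}\omega_h$, this says that $T_h\psi$ is positive definite. Hence $T_h\psi=\hat\mu_h$ for a finite symmetric positive measure $\mu_h$.

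The operators $T_h$ commute, and $T_h\hat\mu=-\widehat{\omega_h\mu}$ for any finite measure $\mu$. Therefore $\omega_{h'}\mu_h=\omega_h\mu_{h'}$. As $\omega_h$ is bounded away from zero, $\nu=\mu_h/\omega_h$ is a finite symmetric positive measure independent of $h$, and $T_h(\psi+\hat\nu)=0$. Evaluating at $\xi=0$ gives

$$\psi(h)+\hat\nu(h)=\big(1+\nu(\mathbb R^d)\big)\cosh(a\cdot h).$$

By continuity this holds for all $h$. In particular, $\psi$ is bounded on the hyperplane $a\cdot h=0$. Since $\psi\to\infty$, we must have $d=1$, and we obtain (14). ∎
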